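# Exact Angle Conditions for Convergence of Mean Shift with Analytic and Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study mean shift (MS)-type algorithms in which the MS vector is projected onto a subspace and multiplied by a step size in $(0,2]$. Yamasaki and Tanaka proved convergence for analytic kernels with convex profiles, provided that the step sizes stay away from 2 and the cosine between the MS vector and its projection stays above a positive constant. We replace this constant by an arbitrary sequence $\delta_t\in[0,1]$. We determine exactly which step sizes and bounds $\delta_t$ guarantee convergence for all weighted sample sets, first for the class of all such analytic kernels and then for the Gaussian kernel. With step sizes bounded away from 0, the first criterion admits logarithmic but not power-law decay of $\delta_t$, whereas the second admits $\delta_t\propto t^{-\nu}$ exactly when $\nu\le1/3$. For the Gaussian kernel and finitely many projections used in any order, no angle condition is needed. In all these results the step sizes may approach or equal 2 if the profile has a positive second derivative and the samples affinely span the space. Otherwise we require them to stay away from 2.

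**Index Terms**—Mode estimation, mean shift algorithm, angle condition, overrelaxation, Łojasiewicz inequality

## 1 INTRODUCTION

The mean shift (MS) algorithm [1], [2], [3] searches for a mode of a kernel density estimate (KDE) by repeatedly moving to a weighted mean of the samples. It is a standard tool in clustering, image segmentation, and tracking. Its variants project the MS vector onto a subspace [4] or lengthen the step [5]. Following Yamasaki and Tanaka [6], we treat these *MS-type algorithms* together, as the iteration

$$y_{t+1}=y_t+\epsilon_tU_t\,m(y_t),\tag{1}$$

where $m$ is the MS function, $\epsilon_t\in(0,2]$, and $U_t$ is an orthogonal projection.

For convex profiles the density estimates along (1) converge, but convergence of the mode estimates $y_t$ is harder. Li, Hu, and Wu [7] identified a gap in the argument of [3] and proved convergence of the conventional algorithm for KDEs with finitely many stationary points. The one-dimensional case was treated in [8]. The main theorem of [6], its Theorem 2, uses the results of [9] to prove convergence of (1) for analytic kernels under the update conditions

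$$\epsilon_t\le2-\gamma,\qquad \|U_tm(y_t)\|\ge\delta\|m(y_t)\|,\tag{2}$$

with constants $\gamma,\delta>0$. The second inequality is the *angle condition*. Example 4 of [6] shows that it cannot simply be deleted.

Later work has mainly concerned the kernel. For $\epsilon_t=1$ and $U_t=I$, the same authors [10] proved that the trajectory has finite length for subanalytic kernels with convex profiles and Lipschitz gradients. Wang [11] proved that a Gaussian KDE has finitely many stationary points; see [12], [13] for extensions. General descent theorems such as [14] retain a uniform relation between the step and the gradient. The block coordinate theorem of [15] requires every block to be updated within a fixed number of iterations.

In this paper we find the weakest time-dependent conditions that can replace (2); see Table 1. Theorem 1 contains [6, Theorem 2], also covers the kernels of [10] just mentioned, and has a converse. Theorem 2 gives a strictly weaker condition for the Gaussian kernel, again with a converse. Theorem 3 removes the angle condition for the Gaussian kernel when finitely many projections are used.

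**TABLE 1.** Main results, under Assumptions 1 and 2 of Section 2.

| Kernel | Projections | Condition guaranteeing convergence | Result |
|---|---|---|---|
| All analytic kernels | Arbitrary | (A), necessary and sufficient | Theorem 1 |
| Gaussian | Arbitrary | (G), necessary and sufficient | Theorem 2 |
| Gaussian | Finitely many | None needed | Theorem 3 |

Section 2 fixes the setting. Section 3 states the theorems and proves convergence. Section 4 proves the two converses, and Section 5 concludes.

## 2 MEAN SHIFT ALGORITHM AND ITS VARIANTS

### 2.1 Mean Shift Algorithm

Let $x_1,\dots,x_n\in\mathbb R^d$ be samples with weights $w_i>0$, and let $K(x)=k(\|x\|^2/2)$ be a kernel with profile $k$. Put $u_i(x)=\|x-x_i\|^2/2$. The KDE $\hat p$ and the MS function $m$ are given by

$$\hat p(x)=\sum_iw_ik(u_i(x)),\qquad q(x)=-\sum_iw_ik'(u_i(x)),\qquad m(x)=\frac{\nabla\hat p(x)}{q(x)}.$$

Normalizing constants do not affect $m$ and are ignored.

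**Assumption 1.** The profile $k$ is $C^1$, convex, and non-increasing on $[0,\infty)$, and tends to 0 at infinity. The initial point satisfies $\hat p(y_0)>0$.

We say that $\hat p$ has the *Łojasiewicz property* if every $x$ has a neighborhood and constants $c>0$, $\theta\in(0,1)$ such that

$$\|\nabla\hat p(y)\|\ge c\,(\hat p(x)-\hat p(y))^\theta$$

for all $y$ in that neighborhood with $\hat p(y)<\hat p(x)$. This holds if $K$ is analytic [16], and more generally if $K$ is $C^1$ and subanalytic, as the biweight kernel is [10, Section 4].

### 2.2 Variants and Update Conditions

**Assumption 2.** Either (i) $\sup_t\epsilon_t<2$, or (ii) $k$ is $C^2$ with $k''>0$ and the samples affinely span $\mathbb R^d$.

**Definition 1 (Schedule).** A *schedule* is a sequence $(\epsilon_t,\delta_t)\in(0,2]\times[0,1]$, $t\ge0$. A sequence generated by (1) *obeys* it if $\|U_tm(y_t)\|\ge\delta_t\|m(y_t)\|$ for all $t$.

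No monotonicity is assumed, and $\delta_t=0$ leaves $U_t$ unrestricted. For a schedule, define

$$T_t=1+\sum_{s<t}\epsilon_s,\qquad S_t=1+\sum_{s<t}\epsilon_s\delta_s^2,\qquad \rho_t=\inf_{l>t}\Big\{S_l-S_t+\frac1{T_l-T_t}\Big\}.$$

The sum $S_t$ is familiar from Zoutendijk's condition [17]. The quantity $\rho_t$ will measure the least increase of the KDE needed to travel a fixed distance, after time $t$, through a region where $m$ is not small. Our two conditions are

$$\sup_t\,T_t/S_t^{\kappa}<\infty\quad\text{for every }\kappa>1,\tag{A}$$

$$\liminf_{t\to\infty}\,\rho_tS_t^{\kappa}>0\quad\text{for every }\kappa>1.\tag{G}$$

Condition (A) implies (G), because under (A) either $S_l-S_t\ge1$ or $T_l\le C(2S_t)^\kappa$. Under (G), if $T_t\to\infty$ then $S_t\to\infty$; otherwise $\rho_t\le\lim_lS_l-S_t\to0$ with $S_t$ bounded.

Throughout, $C$ denotes a positive constant that may change from line to line. We write $f\asymp g$ if $g/C\le f\le Cg$.

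## 3 PROPERTIES AND CONVERGENCE OF THE MEAN SHIFT-TYPE ALGORITHMS

### 3.1 Properties of the Kernel Density Estimate

The difference between (A) and (G) comes from the stationary set of the KDE. For the Gaussian kernel, stationary points are isolated but can be degenerate to any order. For other analytic kernels they can fill a curve.

**Proposition 1 (Wang [11]).** *A Gaussian KDE, and its restriction to any affine subspace, has finitely many stationary points.*

*Note.* We recall Wang's argument for completeness. It uses Ax's theorem [18]: if $f_1,\dots,f_j$, $j\ge1$, are analytic functions on an interval whose derivatives are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_j,e^{f_1},\dots,e^{f_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.

*Proof:* A restriction is again a Gaussian KDE, so it suffices to treat $\hat p$. We may take $k(u)=e^{-u}$. The stationary set is analytic and lies in the convex hull of the samples. If it is infinite, the curve selection lemma [16] gives a nonconstant analytic arc $x(\cdot)$ in it.

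Put $f_i=-u_i(x(\cdot))$. Along the arc, $\hat p$ is constant and $x=\sum_iw_ie^{f_i}x_i/\hat p$. Hence some $f_i$ is nonconstant. Relabel so that $f_1',\dots,f_j'$ is a basis of the $\mathbb Q$-span of all the $f_i'$. Every $e^{f_i}$ is algebraic over $\mathbb C(e^{f_1},\dots,e^{f_j})$. The same then holds for the coordinates of $x$, and for every $f_i$. This contradicts Ax's theorem. ∎

**Proposition 2.** *For every $N\ge3$ there is a one-dimensional KDE $h$, with the standard Gaussian kernel and $N+1$ distinct samples, such that for some $\alpha>0$*

$$A(\xi):=-\log\frac{h(\xi)}{h(0)}=\alpha\xi^N+O(|\xi|^{N+1}).$$

*Proof:* Gauss–Hermite quadrature gives $N+1$ distinct nodes $a_i$ and weights $v_i>0$ whose moments of orders $0,\dots,N$ are those of the standard normal distribution. The Vandermonde matrix is invertible. For small $\alpha>0$ we can therefore lower the $N$th moment by $N!\,\alpha$, keeping the lower moments fixed and the weights positive. Then $\sum_iv_ie^{a_i\xi}=e^{\xi^2/2}-\alpha\xi^N+O(|\xi|^{N+1})$. Take $h(\xi)=\sum_iv_ie^{a_i^2/2}e^{-(\xi-a_i)^2/2}$. ∎

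**Proposition 3.** *For every even $N\ge4$ there are an integer $n\ge3$ and an analytic, exponentially decaying profile with $k>0$, $k'<0$, $k''>0$, for which the following holds. Take as samples the vertices of a regular $n$-gon on the unit circle, with weights $1/n$. In polar coordinates $(\varrho,\phi)$, with $z=\varrho-1/2$,*

$$\hat p=\bar p-\alpha z^N+z^{N+1}\chi(z,\phi)\tag{3}$$

*near $z=0$, where $\bar p,\alpha>0$ are constants and $\chi$ is analytic.*

The proof is in the Appendix.

### 3.2 Properties of the Mean Shift Function

Write $\Delta_t=y_{t+1}-y_t$, $m_t=m(y_t)$, and $\mathcal L=\{x:\hat p(x)\ge\hat p(y_0)\}$.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal L$ is compact, $q>0$ on $\mathcal L$, and all iterates lie in $\mathcal L$. There is $\lambda>0$, independent of $t$ and of the projections, such that*

$$\hat p(y_{t+1})-\hat p(y_t)\ge\lambda\frac{\|\Delta_t\|^2}{\epsilon_t}=\lambda\epsilon_t\|U_tm_t\|^2.\tag{4}$$

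*Note.* Case (i) is essentially [6, (49)]. In case (ii) we retain the convexity remainder discarded there.

*Proof:* The set $\mathcal L$ is compact because $k$ tends to 0. By convexity, $k(u)>0$ implies $k'(u)<0$, so $q>0$ on $\mathcal L$.

Suppose $y_t\in\mathcal L$. Put $u_i=u_i(y_t)$, $\tilde u_i=u_i(y_{t+1})$, and

$$D_i=k(\tilde u_i)-k(u_i)-k'(u_i)(\tilde u_i-u_i)\ge0.$$

We have $\tilde u_i-u_i=\Delta_t\cdot(y_t+\Delta_t/2-x_i)$ and $\Delta_t\cdot m_t=\|\Delta_t\|^2/\epsilon_t$. Therefore

$$\hat p(y_{t+1})-\hat p(y_t)=\Big(1-\frac{\epsilon_t}2\Big)q(y_t)\frac{\|\Delta_t\|^2}{\epsilon_t}+\sum_iw_iD_i.$$

This shows that $y_{t+1}\in\mathcal L$ and settles case (i).

In case (ii), let $\mu>0$ be the minimum of $k''$ on $[0,\max_i\max_{\mathcal L}u_i]$, and let $\bar x$ be the weighted mean of the samples. Since the samples affinely span $\mathbb R^d$, there is $\mu'>0$ with

$$\sum_iw_iD_i\ge\frac\mu2\sum_iw_i(\tilde u_i-u_i)^2\ge\frac\mu2\sum_iw_i\big(\Delta_t\cdot(\bar x-x_i)\big)^2\ge\frac{\mu'}2\|\Delta_t\|^2.$$

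Thus (4) holds with $\lambda=\min\{\min_{\mathcal L}q,\mu'\}$. ∎

Let $r_t=\lim_s\hat p(y_s)-\hat p(y_t)$, so that $r_t\downarrow0$. For a sequence obeying a schedule and for $l>t$, inequality (4) and the Cauchy–Schwarz inequality give

$$\lambda\sum_{s=t}^{l-1}\epsilon_s\delta_s^2\|m_s\|^2\le r_t,\qquad \lambda\Big(\sum_{s=t}^{l-1}\|\Delta_s\|\Big)^2\le r_t\,(T_l-T_t).\tag{5}$$

In particular, the trajectory has finite length if $T_t$ is bounded, and $\liminf\|m_t\|=0$ if $S_t\to\infty$.

The next lemma is the usual Łojasiewicz rate estimate (compare [14]), with time measured by $S_t$.

**Lemma 2.** *If in addition $\hat p$ has the Łojasiewicz property, then $r_t=O(S_t^{-\kappa_0})$ for some $\kappa_0>1$.*

*Proof:* We may assume $r_t>0$ for all $t$. The accumulation points of $\{y_t\}$ form a compact set on which $\hat p=\lim_s\hat p(y_s)$. Cover it by finitely many Łojasiewicz neighborhoods. This gives $\theta\in(1/2,1)$ with $\|m_t\|\ge r_t^\theta/C$ for large $t$. By (4),

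$$r_{t+1}^{1-2\theta}-r_t^{1-2\theta}\ge(2\theta-1)r_t^{-2\theta}(r_t-r_{t+1})\ge\epsilon_t\delta_t^2/C.$$

Summation proves the claim with $\kappa_0=1/(2\theta-1)$. ∎

### 3.3 Convergence of the Mean Shift-Type Algorithms

**Theorem 1.** *Fix a schedule.*

*(a) Suppose that (A) and Assumptions 1 and 2 hold, and that $K$ is analytic or, more generally, $\hat p$ has the Łojasiewicz property. Then every sequence obeying the schedule has finite length and converges. If $\sum_t\epsilon_t=\infty$, its limit is a stationary point.*

*(b) If (A) fails, there are an analytic kernel, equally weighted samples in $\mathbb R^2$, and a nonconvergent sequence obeying the schedule, for which Assumptions 1 and 2(ii) hold.*

*Note.* Under (2) we have $T_t\le S_t/\delta^2$, so (A) holds. Part (a) thus contains Theorem 2 of [6], whose only other case is an eventually constant sequence. It also contains Corollary 2 of [6].

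*Proof of (a):* By (5) we may assume $T_t\to\infty$. Lemma 2 and (A), with $1<\kappa<\kappa_0$, give $r_t=O(T_t^{-\mu})$ for $\mu=\kappa_0/\kappa>1$.

The indices with $2^j\le T_t<2^{j+1}$ form an interval whose step sizes sum to at most $2^j+2$. By (5), the corresponding steps have total length $O(2^{j(1-\mu)/2})$. This is summable in $j$, so the sequence converges. Finally, $S_t\to\infty$ gives $\liminf\|m_t\|=0$, so the limit is stationary. ∎

Part (b) is proved in Section 4.1.

**Theorem 2.** *Fix a schedule, and let $K$ be a Gaussian kernel.*

*(a) If (G) and Assumption 2 hold, every sequence obeying the schedule converges. If $\sum_t\epsilon_t=\infty$, its limit is a stationary point.*

*(b) If (G) fails, there are weighted samples affinely spanning $\mathbb R^2$ and a nonconvergent sequence obeying the schedule.*

*Proof of (a):* Again we may assume $T_t\to\infty$. Then $S_t\to\infty$ and $\liminf\|m_t\|=0$. Lemma 2 and (G), with $1<\kappa<\kappa_0$, give $r_t/\rho_t\to0$.

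Suppose that $\|m_t\|\ge2a>0$ for infinitely many $t$. For each such $t$, let $l>t$ be the first index with $\|m_l\|<a$. Uniform continuity of $m$ on $\mathcal L$ gives $\|y_l-y_t\|\ge b$, with $b>0$ independent of $t$. By (5),

$$r_t\ge\lambda a^2(S_l-S_t),\qquad r_t\ge\frac{\lambda b^2}{T_l-T_t}.$$

Hence $\rho_t\le Cr_t$ for infinitely many $t$, a contradiction.

It follows that $m_t\to0$ and $\Delta_t\to0$. The accumulation points therefore form a nonempty connected set of stationary points. By Proposition 1, this set is a single point. ∎

Part (b) is proved in Section 4.2.

**Corollary 1.** *Let $\inf_t\epsilon_t>0$ and $\delta_t=\delta(t+1)^{-\nu}$, where $\delta\in(0,1]$ and $\nu\ge0$. Then (A) holds if and only if $\nu=0$, and (G) holds if and only if $\nu\le1/3$.*

*Proof:* Here $T_t\asymp t$, and the case $\nu=0$ is clear.

Let $0<\nu<1/2$. Then $S_t\asymp t^{1-2\nu}$, so (A) fails. For $L=l-t\le t$, the expression defining $\rho_t$ is of order $Lt^{-2\nu}+1/L$. For $L>t$ it is at least $t^{1-2\nu}/C$. Hence $\rho_t\asymp t^{-\nu}$, and (G) says that $\kappa(1-2\nu)\ge\nu$ for all $\kappa>1$. This is equivalent to $\nu\le1/3$.

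For $\nu\ge1/2$ we have $S_t=O(\log t)$, and $L=\lceil\sqrt t\rceil$ gives $\rho_t=O(t^{-1/2})$. Both conditions fail. ∎

*Example 1.* Let $\epsilon_t=1$. The choice $\delta_t=1/\log(t+3)$ satisfies (A), since $S_t\asymp t/\log^2t$.

Now let $\delta_t$ be a positive constant when $t$ is a perfect square, and 0 otherwise. Then $S_t\asymp\sqrt t$. Every interval $[t,l)$ contains a square or has length $O(\sqrt t)$, so $\rho_t\ge t^{-1/2}/C$. Thus (G) holds and (A) fails. Imposing the angle condition only at square times suffices for the Gaussian kernel, but not for all analytic kernels.

*Remark 1.* The spanning requirement in Assumption 2(ii) cannot be dropped. For $\epsilon_t=2$ and $U_t=I$, the displacement of $y_t$ from the affine hull of the samples changes sign at every step. Nor can the bound 2 be raised. Two equally weighted samples $\pm b\in\mathbb R$ and the standard Gaussian kernel give $m(y)=b\tanh(by)-y$. With $U_t=I$ and a constant step size satisfying $\epsilon(1-b^2)>2$, the iteration diverges from every $y_0\ne0$.

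We next restrict the set of projections instead of the angles.

**Theorem 3.** *Let $K$ be a Gaussian kernel and let Assumption 2 hold. If $U_t$ takes finitely many values, in any order, then $\{y_t\}$ converges. Its limit $y^*$ satisfies $Vm(y^*)=0$ for every $V$ with $\sum_{t:U_t=V}\epsilon_t=\infty$.*

*Note.* This covers coordinatewise updates with arbitrarily long gaps between uses of a coordinate. For one sample and $\epsilon_t=1$, it reduces to the classical theorem on products of finitely many projections in $\mathbb R^d$ [19], [20]. The idea of induction on the number of projections comes from that literature.

*Proof:* Let $\mathcal U$ be a finite set of projections and let $\eta>0$. A *$(\mathcal U,\eta)$-chain* is a finite sequence $\{z_j\}$ in $\mathcal L$ whose steps are each labeled regular or free, subject to two rules:

- Regular steps have the form $z_{j+1}-z_j=e_jV_jm(z_j)$, with $e_j\in(0,2]$ and $V_j\in\mathcal U$, and satisfy $\sum e_j\|V_jm(z_j)\|^2\le\eta$.
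- Free steps have total length at most $\eta$.

Let $\omega_{\mathcal U}(\eta)$ be the supremum of the diameters of these chains. We show by induction on $|\mathcal U|$ that $\omega_{\mathcal U}(\eta)\to0$ as $\eta\to0$. Clearly $\omega_\emptyset(\eta)\le\eta$. For nonempty $\mathcal U$, the induction hypothesis gives

$$\omega'(\eta):=\max_{V\in\mathcal U}\omega_{\mathcal U\setminus\{V\}}\big(\eta+\sqrt{3\eta}\big)\to0.$$

Cut a chain into consecutive blocks that share endpoints. Close a block as soon as, for every $V\in\mathcal U$, the sizes $e_j$ of its $V$-steps sum to at least 1. The last block may remain unclosed. In every block, this sum is at most 3 for some $V$. By Cauchy–Schwarz, those $V$-steps have total length at most $\sqrt{3\eta}$. Relabeling them as free shows that the block has diameter at most $\omega'(\eta)$.

Suppose there are chains with $\eta\to0$ and diameters at least $a>0$. Eventually each of them has a closed block. For every $V$, a closed block contains a point at which $\|Vm\|\le\sqrt\eta$. Every point of the chain is therefore within $2\omega'(\eta)$ of such a point. Hence $\max_V\|Vm\|\to0$ uniformly on the chains.

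A subsequence of the chains converges in the Hausdorff metric to a compact set $\Omega$ of diameter at least $a$. Since all steps have length at most $\max\{\eta,\sqrt{2\eta}\}$, the set $\Omega$ is connected. Let $E$ be the sum of the ranges of the projections in $\mathcal U$. Each chain stays within $\eta$ of $z_0+E$, so $\Omega$ lies in a translate of $E$. On $\Omega$ we have $Vm=0$ for all $V$, that is, $\nabla\hat p\perp E$. Proposition 1 then makes $\Omega$ finite, a contradiction. This completes the induction.

Now let $\mathcal U$ be the set of values of $U_t$. By (4), every finite segment of $\{y_s\}_{s\ge t}$ is a $(\mathcal U,\eta)$-chain once $r_t\le\lambda\eta$. Hence $\{y_t\}$ is a Cauchy sequence. The last assertion follows from $\sum_t\epsilon_t\|U_tm_t\|^2<\infty$. ∎

## 4 NECESSITY OF THE UPDATE CONDITIONS

Both constructions use rank-one projections in $\mathbb R^2$. Let $J$ be the rotation by a right angle, and suppose $m_t\ne0$. For $c_t\in[\delta_t,1]$ and $\sigma_t=\pm1$, project onto the line spanned by $c_tm_t+\sigma_t\sqrt{1-c_t^2}\,Jm_t$. The resulting step obeys the schedule and equals

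$$\Delta_t=\epsilon_t\Big(c_t^2m_t+\sigma_tc_t\sqrt{1-c_t^2}\,Jm_t\Big),\qquad\|\Delta_t\|=\epsilon_tc_t\|m_t\|.\tag{6}$$

Our KDEs will be positive and analytic and will satisfy Assumption 2(ii). For a reference level $\bar p$, put $R=\log(\bar p/\hat p)$ and $R_t=R(y_t)$. Lemma 1, together with Taylor's formula on the convex hull of $\mathcal L$, gives

$$R_t-R_{t+1}\asymp\epsilon_tc_t^2\|m_t\|^2,\tag{7}$$

with constants depending only on the KDE and $y_0$.

### 4.1 Analytic Kernels

We make the sequence wind forever along the circle of Proposition 3. Nonconvergence by winding also occurs in [6, Example 4] and in the smooth "Mexican hat" example of [9].

*Proof of Theorem 1(b):* Since (A) fails, $T_t\to\infty$ and there is $\beta\in(0,1/2)$ with

$$S_t\le T_t^{1-2\beta}\quad\text{for infinitely many }t.\tag{8}$$

Choose an even $N\ge4$ so that $\mu=(N-1)/(N-2)$ satisfies $\mu(1-2\beta)<1-\beta$. Take the KDE and the level $\bar p$ of Proposition 3, and use $c_t=\max\{\delta_t,T_{t+1}^{-\beta}\}$.

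*Step 1: Confinement.* By (3), there is $b\in(0,1/8)$ such that on $|z|\le2b$,

$$R\asymp z^N,\qquad\|m\|\asymp|z|^{N-1},\qquad\|m\|\le|z|/4,$$

and the radial component of $m$ has modulus at least $\|m\|/2$. Start at a point with $0<|z|<b$ where $R$ is smaller than its minimum over $b\le|z|\le2b$.

A step changes $z$ by at most $|z|/2$, and $R_t$ does not increase. For any signs $\sigma_t$, the sequence therefore stays in $0<|z|<b$. Moreover, $R_{t+1}\asymp R_t$ and $\|m_t\|\asymp R_t^{1-1/N}$.

*Step 2: Infinite length.* Put $\tilde S_t=1+\sum_{s<t}\epsilon_sc_s^2$. Then

$$\tilde S_t\le S_t+\int_1^{T_t}\tau^{-2\beta}d\tau\le S_t+CT_t^{1-2\beta}.$$

By (7), Step 1, and the mean value theorem,

$$R_{t+1}^{-1+2/N}-R_t^{-1+2/N}\le C\epsilon_tc_t^2.$$

Summation gives $\|m_t\|\ge\tilde S_t^{-\mu}/C$. At the times in (8), it follows that

$$\sum_{s<t}\|\Delta_s\|\ge\frac1C(T_t-1)T_t^{-\beta}\tilde S_t^{-\mu}\ge\frac1C(T_t-1)\,T_t^{-\beta-\mu(1-2\beta)}.$$

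The right-hand side tends to infinity.

*Step 3: Winding.* Let $e_t$ be the counterclockwise unit tangent vector at $y_t$. Choose $\sigma_t$ so that $\sigma_te_t\cdot Jm_t\ge\|m_t\|/2$. Since $\sqrt{1-c^2}\ge1-c$, formula (6) gives

$$e_t\cdot\Delta_t\ge\|\Delta_t\|/2-2\epsilon_tc_t^2\|m_t\|.$$

Lift the polar angle continuously along the steps. As $1/4\le\|y_t\|\le1$,

$$\phi_{t+1}-\phi_t=\frac{e_t\cdot\Delta_t}{\|y_t\|}+O(\|\Delta_t\|^2)\ge\frac{\|\Delta_t\|}2-C\epsilon_tc_t^2\|m_t\|.$$

The subtracted terms are summable, because (7) gives

$$\sum_t\epsilon_tc_t^2\|m_t\|\le C\sum_t\frac{R_t-R_{t+1}}{R_t^{1-1/N}}\le C\int_0^{R_0}\tau^{-1+1/N}d\tau<\infty.$$

Thus $\phi_t\to\infty$. Its increments tend to 0 by (4), so the sequence accumulates in every angular direction and does not converge. ∎

*Remark 2.* Let $N$ be even and take the Gaussian KDE $h(\xi)h(\zeta)$, with $h$ from Proposition 2 and $\bar p=h(0)^2$. Near the origin, $R\asymp\|y\|^N$ and $\|m\|\asymp\|y\|^{N-1}$. Steps 1 and 2 apply with $\|y\|$ in place of $|z|$. Hence (A) is necessary for a guarantee of *finite length* even with the Gaussian kernel.

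### 4.2 Gaussian Kernel

Here the sequence waits near a degenerate stationary point. When the schedule permits, it travels away almost along a level curve and then returns.

*Proof of Theorem 2(b):* By scaling, we may use the standard Gaussian kernel. Since (G) fails, there are $\kappa>1$ and a sequence of windows $[t,l)$, with $t\to\infty$, along which

$$\rho:=S_l-S_t+\frac1{T_l-T_t}\quad\text{satisfies}\quad\rho S_t^\kappa\to0.$$

In particular, $\sum_j\epsilon_j=\infty$. Put $\eta=(\rho S_t^{-\kappa})^{1/2}$. Along the windows,

$$\eta\to0,\qquad\rho=o(\eta),\qquad S_t=o(\eta^{-1/\kappa}).\tag{9}$$

Choose an odd $N\ge3$ with $2/N+1/\kappa<1$. Replace each sample $a_i$ of Proposition 2 by the two samples $(a_i,\pm1/2)$, each carrying the weight of $a_i$. These samples affinely span $\mathbb R^2$. With $y=(\xi,\zeta)$ and $\bar p=\hat p(0)$,

$$R=A(\xi)+B(\zeta),\qquad m=-(A'(\xi),B'(\zeta)),\qquad B(\zeta)=\frac{\zeta^2}2-\log\cosh\frac\zeta2.$$

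Note that $3/4\le B''<1$. Fix $b>0$ so that on $[-2b,2b]$ we have $A'(\xi)\asymp\xi^{N-1}$ and $0\le A'(\xi)\le|\xi|/4$. On this interval, $A$ is increasing and has the sign of $\xi$.

Call an iterate *inner* if $0<\xi<b$, and put $\psi=|\zeta|-\xi$. Start at an inner point with $R_0<\min\{A(b),B(b/2)\}$. Since $R_j$ does not increase, no iterate has $\xi\in[b,2b]$, and every inner iterate has $\psi<b/2$.

It suffices to prove the following claim: *from an inner iterate $y_s$, the sequence can be continued so that it reaches $\psi\ge b$ and later becomes inner again.* Repeating this forever gives a nonconvergent sequence. Fix $s$ and $y_s$. We use a sufficiently late window, and the symbols $o(\cdot)$ and $O(\cdot)$ below refer to the sequence of windows.

*Step 1: Approach.* Consider first the continuation with $c_j=1$ for all $j\ge s$. Then

$$\xi_{j+1}=\xi_j-\epsilon_jA'(\xi_j)\in[\xi_j/2,\xi_j).$$

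Since $\sum_j\epsilon_j=\infty$, we get $\xi_j\downarrow0$. Hence $\xi_{j+1}/\xi_j=1-\epsilon_j\nu_j$ with $\nu_j\to0$.

On a compact interval containing 0 and all $\zeta_j$, we have $3/4\le B''\le1-\beta$ for some $\beta\in(0,1/4]$. As $\epsilon_j\le2$, this gives $|\zeta_{j+1}|\le(1-\beta\epsilon_j)|\zeta_j|$. Eventually each step multiplies $|\zeta_j|/\xi_j^N$ by at most $1-\beta\epsilon_j/2$, so this ratio tends to 0. Consequently,

$$0<R_j\sim\alpha\xi_j^N,\qquad R_{j+1}/R_j\to1,\qquad|\zeta_j|/R_j\to0.$$

Follow this continuation until time $t'$, the smaller of $t$ and the first $j\ge s$ with $R_j\le\eta$. Since $t'\to\infty$ along the windows, we may assume $R_{t'}\ge\eta/2$. If $t'<t$, we may also assume $|\zeta_{t'}|\le R_{t'}\le\eta$.

*Step 2: Waiting.* For $t'\le j<t$, use $c_j=\delta_j$. Choose $H=C\eta^{1-1/N}\ge\eta$ so that $A'(\xi)\le H$ whenever $0<\xi<b$ and $A(\xi)\le\eta$. If $t'<t$, we maintain by induction

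$$0<\xi_j<b,\qquad|\zeta_j|\le H,\qquad\eta/4\le R_j\le\eta.\tag{10}$$

By (6),

$$\zeta_{j+1}=\big(\zeta_j-\epsilon_jc_j^2B'(\zeta_j)\big)\pm\epsilon_jc_j\sqrt{1-c_j^2}\,A'(\xi_j),$$

with the sign at our disposal. Under (10), both terms have modulus at most $H$. Giving them opposite signs ensures $|\zeta_{j+1}|\le H$.

Also $\|m_j\|^2\le2H^2$. By (7) and (9), the total decrease of $R$ since time $t'$ is at most $CH^2S_t=o(\eta)$. Hence $R_{j+1}\ge\eta/4$, and

$$0<\eta/4-H^2/2\le A(\xi_{j+1})\le\eta.$$

The step has length $O(H)$, so $|\xi_{j+1}|\le2b$. The last display then gives $0<\xi_{j+1}<b$, which proves (10). Whether or not $t'<t$, the iterate $y_t$ is inner and $R_t\ge\eta/4$.

*Step 3: Excursion.* Let $M=\max_{\mathcal L}\|m\|$ and $v=14b/(T_l-T_t)=O(\rho)$. From time $t$ on, and at most until time $l$, use

$$c_j=\max\{\delta_j,\ v/\|m_j\|\}.$$

We maintain by induction

$$-2b\le\xi_j<b,\qquad R_j\ge\eta/8.\tag{11}$$

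On the part of $\mathcal L$ with $|\xi|\le2b$ we have $R\le C\|m\|$, because $|A|\le CA'$ and $B\le C|B'|$ there. Under (11), therefore, $v/\|m_j\|=O(\rho/\eta)\le1/4$, and $c_j$ is admissible. Over the steps of the excursion,

$$\sum_j\epsilon_jc_j^2\|m_j\|^2\le M^2(S_l-S_t)+v^2(T_l-T_t)=O(\rho)=o(\eta).$$

By (7), this preserves $R_j\ge\eta/8$. It also shows that every step has length $o(\sqrt\eta)$. Such steps cannot cross the excluded interval $[b,2b]$, so $\xi_j<b$ is preserved.

Let $w=(-1,\operatorname{sgn}\zeta_j)$, with $\operatorname{sgn}0=1$. Since $A'\ge0$,

$$|w\cdot Jm_j|=A'+|B'|\ge\|m_j\|,\qquad|w\cdot m_j|=\big|A'-|B'|\big|\le\|m_j\|.$$

For either $\tau=\pm1$, we can thus choose $\sigma_j$ so that

$$\tau\,w\cdot\Delta_j\ge\epsilon_jc_j(1-2c_j)\|m_j\|\ge\epsilon_jv/2-2M\epsilon_j\delta_j^2.\tag{12}$$

The last inequality follows by treating separately the cases $c_j=\delta_j$ and $c_j=v/\|m_j\|\le1/4$.

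Use $\tau=1$ until $\psi\ge b$, and then $\tau=-1$ until $\xi>0$. On the outward leg, convexity of $\psi$ gives $\psi_{j+1}-\psi_j\ge w\cdot\Delta_j$. On the return leg $\xi_j\le0$, so $\zeta_j^2/2\ge B(\zeta_j)\ge R_j\ge\eta/8$. A step then cannot change the sign of $\zeta_j$, and $\psi_{j+1}-\psi_j=w\cdot\Delta_j$. On both legs, (12) yields

$$\tau(\psi_{j+1}-\psi_j)\ge\epsilon_jv/2-2M\epsilon_j\delta_j^2.\tag{13}$$

On the outward leg, $\psi$ exceeds $b$ by at most $o(1)$. By (13), it rises by at most a further $2M\rho$ on the return leg. Hence $\xi\ge-\psi\ge-2b$, which completes the induction for (11).

Throughout the excursion, $-b\le\psi\le2b$. The left-hand sides of (13) therefore sum to at most $6b$ over the two legs. If the excursion were unfinished at time $l$, the right-hand sides would sum to at least $7b-2M\rho>6b$. So it finishes by time $l$, and the claim is proved. ∎

## 5 CONCLUSIONS

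Under Assumptions 1 and 2, condition (A) characterizes the schedules that guarantee convergence for all analytic kernels, and the strictly weaker condition (G) does so for the Gaussian kernel. With the Gaussian kernel and finitely many projections, no angle condition is needed.

The necessity statements concern guarantees over all sample sets and projections, so a particular run may converge when the conditions fail. We do not claim that the Hessian-based projections of [4] satisfy either condition. We have also not determined whether Theorem 3 holds for every analytic kernel, or whether $k''>0$ can be omitted from Assumption 2(ii).

## APPENDIX

*Proof of Proposition 3:* Put $u(\varrho,\phi)=(\varrho^2+1)/2-\varrho\cos\phi$. Then

$$\hat p=\frac1n\sum_{i=1}^nk\big(u(\varrho,\phi-2\pi i/n)\big).$$

For $\varrho=1/2$, the function $u$ ranges over $I=[1/8,9/8]$. We construct $k$ as a polynomial plus a correction whose contribution to $\hat p$ vanishes to high order on this circle.

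*Step 1: The polynomial.* For $f$ smooth near $I$, let $\bar f(\varrho)$ be the mean of $f(u(\varrho,\phi))$ over $\phi$. The linear map

$$L(f)=\big(\bar f^{(j)}(1/2)\big)_{j=1}^N$$

is continuous in the $C^N(I)$ norm. The mean value property of harmonic functions gives $L(-\log u)=0$.

For $f(u)=u^j$, the function $\bar f$ is a polynomial of degree exactly $j$ in $\varrho^2$. Every polynomial in $\varrho^2$ is thus of the form $\bar f$ with $f$ a polynomial. The choices $(\varrho^2-1/4)^j$, $1\le j\le N$, show that $L$ maps the polynomials onto $\mathbb R^N$.

Approximate $-\log u$ by a polynomial in $C^N(I)$, and correct it using a fixed linear right inverse of $L$. For small $\alpha>0$ we obtain a polynomial $P$ with

$$L(P)=(0,\dots,0,-N!\,\alpha),\qquad P'<0<P''\ \text{ on }I.$$

*Step 2: A smooth profile.* Choose a positive smooth function $\omega$ on $\mathbb R$ that equals $P''$ near $I$, equals $e^{-u}$ for large $u$, and satisfies $\int_{9/8}^\infty\omega=-P'(9/8)$. Put

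$$\tilde k(u)=\int_u^\infty(v-u)\,\omega(v)\,dv.$$

Then $\tilde k>0$, $\tilde k'<0$, $\tilde k''>0$, and $\tilde k(u)=e^{-u}$ for large $u$. After adding a constant to $P$, we have $\tilde k=P$ near $I$.

*Step 3: An analytic profile.* The variable $s=5/4-2u$ maps $I$ onto $[-1,1]$. Let $Q_j$ be the Chebyshev polynomial defined by $Q_j(\cos\phi)=\cos j\phi$. Fix an odd $n>\max\{4N+1,\deg P\}$, and put

$$W(s)=(1-s^2)^NQ_{2N+1}(s).$$

The polynomial $Q_n$ maps $[-1,1]$ into itself. It maps the complement diffeomorphically onto itself, and $W$ has no zero there. Since $\tilde k-P$ vanishes near $I$, there is a smooth function $\tilde E$ on $\mathbb R$, vanishing near $[-1,1]$, with

$$\tilde k(u)=P(u)+W(s)\tilde E(Q_n(s)).$$

Whitney's approximation theorem [21] gives, for any positive continuous function $\eta$ on $\mathbb R$, a real analytic $E$ with $|E^{(j)}-\tilde E^{(j)}|<\eta$ for $j=0,1,2$. Define

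$$k(u)=P(u)+F(s),\qquad F(s)=W(s)E(Q_n(s)).$$

For $j\le2$, the difference $|k^{(j)}-\tilde k^{(j)}|$ is at most a fixed continuous function of $s$ times $\eta(Q_n(s))$. Since $Q_n$ is proper, we can choose $\eta$ so that this difference is everywhere below $|\tilde k^{(j)}|/2$. Then $k$ is analytic and has the required signs and decay.

*Step 4: The expansion.* Because $\deg P<n$, the contribution of $P$ to $\hat p$ is exactly $\bar P(\varrho)=\bar p-\alpha z^N+O(|z|^{N+1})$, where $\bar p=\bar P(1/2)$. It remains to show that the contribution of $F$ and its first $N$ radial derivatives vanish at $\varrho=1/2$.

We have $s=1/4-\varrho^2+2\varrho\cos\phi$, which equals $\cos\phi$ at $\varrho=1/2$. For $j\le N$, the chain rule expresses $\partial_\varrho^jF(s)$ there as a sum of terms $F^{(b)}(\cos\phi)$, $b\le j$, each multiplied by a polynomial of degree at most $b$ in $\cos\phi$.

Put $H(\phi)=\cos((2N+1)\phi)\,E(\cos n\phi)$, so that $F(\cos\phi)=H(\phi)\sin^{2N}\phi$. Applying $-(\sin\phi)^{-1}d/d\phi$ repeatedly gives

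$$F^{(b)}(\cos\phi)=(\sin\phi)^{2N-2b}\sum_{a=0}^b\tau_{ab}(\phi)H^{(a)}(\phi),\qquad b\le N,$$

where the $\tau_{ab}$ are trigonometric polynomials of degree at most $b$. Each radial derivative is therefore a sum of derivatives of $H$ multiplied by trigonometric polynomials of degree at most $2N$.

All Fourier frequencies of $H$ are congruent to $\pm(2N+1)$ modulo $n$. Those of the radial derivatives are thus congruent to one of $\pm1,\dots,\pm(4N+1)$, and none is a multiple of $n$. Averaging over the $n$ rotations annihilates them. This proves (3). ∎
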